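\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\rank}{rank}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{result}{Result}
\newtheorem{example}{Example}

\title{The Jacobian spectrum of wide random networks through volumes:\\ an elementary proof of the S-transform formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The theory of dynamical isometry rests on a formula of Pennington, Schoenholz and Ganguli, which writes the S-transform of the squared singular values of a network's input-output Jacobian as a product over layers. Existing proofs go through asymptotic freeness, resolvent equations or tensor programs. We give a short proof that uses none of these and does not assume that the S-transform is multiplicative. It applies at fixed depth and infinite width, to Gaussian or Haar orthogonal weights, and to locally Lipschitz nonlinearities whose derivative grows at most polynomially and is, under each limiting pre-activation law, almost surely continuous and not almost surely zero. The main observation is that the mean squared $k$-dimensional volume expansion is multiplicative across an independent weight matrix, with high probability and up to a power of the width. This follows from the Cauchy--Binet formula and Jensen's inequality, and a Legendre transform converts it into the product formula. We obtain almost sure convergence of the spectral distribution, and recover the variance and the upper edge of the limiting spectrum for linear, ReLU and hard-tanh networks.
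\end{abstract}

\section{Introduction}

A deep network is said to have dynamical isometry when the singular values of its input-output Jacobian $\mb J$ lie close to $1$ \cite{saxe}. Pennington, Schoenholz and Ganguli \cite{psg} determined which initializations allow this. Their central result is that, at large width,
\begin{equation}
\label{eqn:intro}
S_{JJ^T}=S_{WW^T}^L\prod_{l=1}^L S_{D_l^2}\,,
\end{equation}
where $S$ is Voiculescu's S-transform, $\mb W$ is a weight matrix, and $\mb D^l$ holds the slopes of the nonlinearity in layer $l$. Their derivation is brief because it treats the factors of $\mb J$ as free and then quotes the multiplicativity of $S$ \cite{voi87}. Freeness needs an argument here, since $\mb D^l$ is a function of the weights.

Complete proofs came later. Pastur treated Gaussian \cite{pasturG} and orthogonal \cite{pasturO} weights by deriving and solving functional equations for Stieltjes transforms. Yang \cite{yang} proved asymptotic freeness for Gaussian weights using tensor programs. Collins and Hayase \cite{ch} proved it for orthogonal weights, by confining the dependence to one row and column and applying the asymptotic freeness theorem for Haar matrices. Behind a proof by freeness stand two substantial theorems: that independent invariant matrices become free \cite{voi91,cs}, and that $S$ is multiplicative for free variables. For independent bi-unitarily invariant matrices, Collins, Delporte, Nagatsu and Toriumi \cite{cdnt} recently obtained multiplicativity by another route, from the asymptotics of rank-one spherical integrals and concentration of measure.

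Our starting point is finite free probability. The normalized coefficients of the characteristic polynomial of a randomly rotated product are multiplicative \emph{in expectation}, as shown by Marcus, Spielman and Srivastava \cite{mss}. The growth of the coefficients of a polynomial with nonnegative roots encodes the S-transform of those roots, as shown by Arizmendi, Fujie, Perales and Ueda \cite{afpu} and, through the Legendre transform, by Jalowy, Kabluchko and Marynych \cite{jkm}. The coefficients measure the expansion of volumes, a classical tool for random matrix products \cite{newman}, which Hanin and Paouris \cite{hp} combined with small-ball estimates for Gaussian products.

Three questions separate these facts from eqn.~\eqref{eqn:intro}. Are the coefficients multiplicative for a \emph{typical} weight matrix, and not just on average? Can the S-transform be read from them by elementary means? And can the dependence of $\mb D^l$ on $\mb W^l$ be removed cheaply? Each has a short answer. The first answer, a two-sided bound on volumes, is our contribution, and it replaces both theorems of free probability. The second is a form of the results of \cite{afpu,jkm}, and the third is a version of the rank-one idea of \cite{ch,pasturO}. We prove all three from scratch, so the paper quotes nothing beyond textbook linear algebra, analysis and probability.

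\section{Theoretical Results}

We first fix the model, then state the product formula and explain its proof, and finally apply it to particular networks. The proofs are written out in the supplemental material.

\subsection{Problem setup}
\label{sec:setup}

The network has depth $L$ and width $N$, and computes
\begin{equation}
\mb h^l=\mb W^l\mb x^{l-1}+\mb b^l,\qquad \mb x^l=\phi(\mb h^l),\qquad l=1,\dots,L .
\end{equation}
Its Jacobian with respect to $\mb x^0$ is
\begin{equation}
\mb J=\mb D^L\mb W^L\cdots\mb D^1\mb W^1,\qquad \mb D^l=\operatorname{diag}\big(\phi'(h^l_i)\big).
\end{equation}
The depth is fixed and $N\to\infty$. The input is deterministic, with $|\mb x^0|^2/N\to r<\infty$. (An input independent of the network is covered by conditioning on it.) All weight matrices and bias vectors are independent, and the biases have i.i.d.\ $\mathcal N(0,\sigma_b^2)$ entries with $\sigma_b\ge0$. For some $\sigma_w>0$, each $\mb W^l$ is a copy of a matrix $\mb W$ from one of two ensembles, which we label by $\gamma$:
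\begin{itemize}
\item \emph{Gaussian} ($\gamma=1$): the entries are i.i.d.\ $\mathcal N(0,\sigma_w^2/N)$;
\item \emph{orthogonal} ($\gamma=0$): $\mb W/\sigma_w$ is a Haar orthogonal matrix.
\end{itemize}
Networks of different widths may be coupled in any way. The nonlinearity $\phi$ is locally Lipschitz, and $\phi'$ is a Borel version of its derivative with at most polynomial growth.

\subsection{Review of signal propagation}
\label{sec:signal}

Let $Z$ be a standard Gaussian variable. Following \cite{poole}, put
\begin{equation}
q^1=\sigma_w^2r+\sigma_b^2,\qquad q^{l+1}=\sigma_w^2\,\E\,\phi(\sqrt{q^l}Z)^2+\sigma_b^2 .
\end{equation}
The empirical distribution of the entries of $\mb h^l$ tends to $\mathcal N(0,q^l)$ (Result~\ref{res:signal}). We assume, for each $l\le L$, that
\begin{equation}
\label{eqn:assume}
\phi'\text{ is almost surely continuous at }\sqrt{q^l}Z,\qquad p_l\equiv\Prob\big(\phi'(\sqrt{q^l}Z)\ne0\big)>0 .
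\end{equation}
The second condition is needed for the S-transform to exist. Linear, ReLU, hard-tanh and tanh networks satisfy both whenever $q^1>0$. We write $\nu_l$ for the law of $\phi'(\sqrt{q^l}Z)^2$.

The applications concern networks started at a fixed point, so that $q^l=q^*$ for all $l$. There we set $d_j=\E\,\phi'(\sqrt{q^*}Z)^{2j}$ and $\chi=\sigma_w^2d_1$, and call the network critical if $\chi=1$.

\subsection{Volumes, the S-transform and deep networks}
\label{sec:volumes}

Let $\mu$ be a probability law on $[0,\infty)$ whose moments $m_k$ are finite, and let $p_\mu=\mu((0,\infty))$. Define
\begin{equation}
G_\mu(z)=\int\frac{d\mu(\lambda)}{z-\lambda},\qquad M_\mu(z)=zG_\mu(z)-1=\int\frac{\lambda\,d\mu(\lambda)}{z-\lambda}.
\end{equation}
If $p_\mu>0$, then $M_\mu$ maps $(-\infty,0)$ bijectively onto $(-p_\mu,0)$, and the S-transform is
\begin{equation}
\label{eqn:S}
S_\mu(z)=\frac{1+z}{z\,M_\mu^{-1}(z)},\qquad -p_\mu<z<0 .
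\end{equation}
Its values on any interval give $G_\mu$ on an interval, and so determine $\mu$ by analytic continuation and Stieltjes inversion. The function $u\mapsto M_\mu(1/u)$ is smooth on $(-\infty,0]$, with Taylor series $\sum_{k\ge1}m_ku^k$ and $m_1>0$. Hence $S_\mu$ extends smoothly to $0$, and its Taylor series there is the S-transform in the sense of formal power series.

For an $N\times N$ matrix $\mb X$, let $\rho_{XX^T}$ be the empirical distribution of the eigenvalues of $\mb X\mb X^T$.

\begin{result}
\label{res:main}
Take the network of Section~\ref{sec:setup} and assume eqn.~\eqref{eqn:assume}. Almost surely, $\rho_{JJ^T}$ converges weakly and in all moments to a deterministic law $\mu$. With $p=\min_lp_l$, we have $p_\mu\ge p$, and $\mu$ is characterized by
\begin{equation}
\label{eqn:main}
S_\mu(z)=S_{WW^T}(z)^L\prod_{l=1}^LS_{\nu_l}(z),\qquad S_{WW^T}(z)\equiv\frac1{\sigma_w^2(1+z)^\gamma},
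\end{equation}
for $-p<z<0$. The identity therefore also holds between formal power series. If $\phi'$ is bounded, then $\mu$ has compact support.
\end{result}

The proof follows a single family of quantities through the network. Define $e_k$ and $v_k$ by
\begin{equation}
\det(\mb I+t\,\mb X\mb X^T)=\sum_{k=0}^Ne_k(\mb X)\,t^k,\qquad v_k(\mb X)=e_k(\mb X)\Big/\binom Nk .
\end{equation}
The Cauchy--Binet formula gives
\begin{equation}
\label{eqn:CB}
e_k(\mb X)=\sum_{|U|=|V|=k}\det(\mb X_{UV})^2 ,
\end{equation}
where $\mb X_{UV}$ is the submatrix with rows $U$ and columns $V$. Thus $v_k(\mb X)$ is the mean squared volume of the image of a $k$-dimensional coordinate unit cube.

Suppose that $\mb A$ and $\mb B$ are independent of $\mb W$. By eqn.~\eqref{eqn:CB}, $v_k(\mb A\mb W\mb B)$ is a sum of nonnegative terms, each a multiple of one squared minor of a copy of $\mb W$. There is no cancellation, and a single squared minor is rarely far below its mean. This gives
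\begin{equation}
\log v_k(\mb A\mb W\mb B)=\log v_k(\mb A)+\log\E\,v_k(\mb W)+\log v_k(\mb B)+O(\log N)
\end{equation}
with high probability (Result~\ref{res:volume}). For $k\approx\theta N$, the quantity $\frac1N\log v_k$ tends to a function of $\theta$ whose derivative is $-\log S(-\theta)$ (Result~\ref{res:legendre}). So S-transforms multiply (Result~\ref{res:product}). Finally, $\mb D^l$ depends on $\mb W^l$ only through the vector $\mb W^l\mb x^{l-1}$, and a rank-one change of $\mb W^l$ removes that dependence (Result~\ref{res:decouple}).

One consequence is immediate. Since $S_\mu(z)=m_1^{-1}\big(1-(m_2/m_1^2-1)z+O(z^2)\big)$, the first two Taylor coefficients of eqn.~\eqref{eqn:main} give the mean and variance of $\mu$ at a fixed point:
\begin{equation}
\label{eqn:variance}
m_1=\chi^L,\qquad \sigma^2_{JJ^T}=\chi^{2L}L\Big(\frac{d_2}{d_1^2}-1+\gamma\Big).
\end{equation}
The next two subsections recover the other spectral formulas of \cite{psg}. We write $\lambda_{\max}$ for the upper end of the support of $\mu$. Weak convergence implies $\liminf_N\|\mb J\|^2\ge\lambda_{\max}$ almost surely; we do not claim equality.

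\subsection{Linear networks}

Here $\nu_l=\delta_1$ and $S_{\nu_l}=1$. The case $L=1$ shows that the function $S_{WW^T}$ in eqn.~\eqref{eqn:main} is the S-transform of the limiting law of $\mb W\mb W^T$. The Marchenko--Pastur law is thus an output of the proof. At criticality $\sigma_w=1$. Orthogonal weights then give $\mu=\delta_1$. Gaussian weights give $S_\mu(z)=(1+z)^{-L}$, with variance $L$ and $\lambda_{\max}=(L+1)^{L+1}/L^L$ (Example~\ref{ex:edge}).

\subsection{ReLU and hard-tanh networks}

Start the network at a fixed point $q^*>0$. The slope equals $1$ with probability $p$ and $0$ otherwise, where $p=\frac12$ for ReLU and $p=\erf(1/\sqrt{2q^*})$ for hard-tanh. Then $\chi=\sigma_w^2p$ and $M_{\nu_l}(z)=p/(z-1)$, so $S_{\nu_l}(z)=(1+z)/(z+p)$. Result~\ref{res:main} becomes
\begin{equation}
\label{eqn:R}
M_\mu^{-1}(m)=R(m)\equiv\sigma_w^{2L}\,\frac{1+m}{m}\,\frac{(m+p)^L}{(1+m)^{(1-\gamma)L}} .
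\end{equation}
Substituting $m=zG-1$ and continuing analytically, we find that $G=G_\mu(z)$ satisfies
\begin{equation}
\label{eqn:poly}
\sigma_w^{2L}\,G\,(zG+p-1)^L=(zG)^{(1-\gamma)L}(zG-1)
\end{equation}
off the support of $\mu$. The edges stated below are computed in Example~\ref{ex:edge}.

\subsubsection{Gaussian weights}

For fixed $p$ and large $L$,
\begin{equation}
\label{eqn:edgeG}
\lambda_{\max}=\chi^L\Big(\frac epL+O(1)\Big).
\end{equation}
At criticality the variance is $L/p\ge L$, so no choice of $q^*$ concentrates the spectrum near $1$.

\subsubsection{Orthogonal weights}

At criticality the variance is $L(1-p)/p$. For every $\chi$, the edge is
\begin{equation}
\label{eqn:edgeO}
\lambda_{\max}=
\begin{cases}
\chi^L\,\dfrac{1-p}{p}\,\dfrac{L^L}{(L-1)^{L-1}}, & L(1-p)>1,\\[2ex]
\sigma_w^{2L}, & L(1-p)\le1 .
\end{cases}
\end{equation}
The first line is the formula of \cite{psg}; outside the range shown it must be replaced by the second.

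For critical ReLU networks the variance equals $L$, which rules out dynamical isometry. For hard-tanh, every $q^*>0$ is a critical fixed point for suitable parameters. Indeed, take $\sigma_w^2=1/p$ and $\sigma_b^2=q^*-\E\,\phi(\sqrt{q^*}Z)^2/p$, which is nonnegative by the Gaussian Poincar\'e inequality. As $q^*\to0$ at a given depth, $p\to1$. The variance then tends to $0$, and the bound $\|\mb J\|^2\le p^{-L}$, valid at every width, tends to $1$.

\section{Discussion}

We have proved the product formula for the Jacobian spectrum by showing that volumes multiply. The random matrix estimate at the center of the proof concerns one minor of $\mb W$, and it covers both ensembles at once. Because it holds up to a power of $N$ while volumes live on an exponential scale, Markov's inequality is enough for almost sure convergence. No expansion of moments, resolvent estimate or concentration inequality on the orthogonal group is needed.

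The argument uses the orthogonal invariance of the weights, so it does not cover other i.i.d.\ entries. It identifies the spectral distribution of $\mb J\mb J^T$, and does not give the joint freeness statements of \cite{yang,ch}. It also has no bearing on the training experiments of \cite{psg}. Since each layer costs only $O(\log N)$ in $\log v_k$, it would be natural to try the same method when the depth grows with the width.

\newpage
\begin{center}
\textbf{\Large Supplemental Material}
\end{center}

\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Theoretical results}

Call a sequence of $N\times N$ matrices $\mb X$ \emph{tame} if each moment of $\rho_{XX^T}$ is bounded in $N$. Write $\mb X\to\mu$ if $\mb X$ is tame and $\rho_{XX^T}\to\mu$ weakly; the moments then converge as well. Products of tame sequences are tame, by H\"older's inequality for Schatten norms.

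The weights are almost surely bounded in norm, and hence tame. In the Gaussian case this is the usual net argument \cite[Section~4.4]{vershynin}: $\|\mb W\|\le2\max\mb a^T\mb W\mb c$, with $\mb a,\mb c$ in a $\frac14$-net of at most $9^N$ unit vectors, so $\Prob(\|\mb W\|>6\sigma_w)\le81^Ne^{-9N/2}\le0.9^N$.

\begin{result}[Volumes multiply]
\label{res:volume}
Let $(\mb A,\mb B)$ be independent of $\mb W$, and let $w_k=\E\,v_k(\mb W)$. There is an absolute constant $C$ such that, with probability at least $1-CN^{-2}$, for all $1\le k\le N$,
\begin{equation}
\label{eqn:twosided}
N^{-14}\,v_k(\mb A)\,w_k\,v_k(\mb B)\;\le\;v_k(\mb A\mb W\mb B)\;\le\;N^{3}\,v_k(\mb A)\,w_k\,v_k(\mb B).
\end{equation}
Moreover, $w_k=\sigma_w^{2k}\prod_{j=0}^{k-1}(1-j/N)^\gamma$.
\end{result}

\begin{proof}
Let $\mb W_k$ be the leading $k\times k$ block of $\mb W$. All squared $k\times k$ minors of $\mb W$ have the same law, so $w_k=\binom Nk\E\det(\mb W_k)^2$ by eqn.~\eqref{eqn:CB}. Put $\Delta=\det(\mb W_k)^2/\E\det(\mb W_k)^2$. We first show that
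\begin{equation}
\label{eqn:minor}
\E\,\Delta^{-1/4}\le C_0\sqrt k
\end{equation}
for an absolute constant $C_0$.

For Gaussian weights, Gram--Schmidt shows that $\det(\mb W_k)^2$ has the law of $(\sigma_w^2/N)^k\xi_1\cdots\xi_k$, where the $\xi_j$ are independent and chi-squared with $j$ degrees of freedom. This gives the formula for $w_k$, and shows that $\Delta$ has the law of $\prod_{j\le k}\xi_j/j$. The moment $\E(j/\xi_j)^{1/4}$ is finite for $j=1,2$. For $j\ge3$ it is at most $\big(\E(j/\xi_j)\big)^{1/4}=(j/(j-2))^{1/4}$. Since $\prod_{j=3}^kj/(j-2)\le k^2$, eqn.~\eqref{eqn:minor} follows.

For orthogonal weights, $v_k(\mb W)=\sigma_w^{2k}$. Factor a Gaussian matrix as $\mb O\mb T$, with $\mb O$ Haar orthogonal and $\mb T$ upper triangular and independent of $\mb O$. Its leading block is $\mb O_k\mb T_k$. Thus $\Delta_{\rm Gauss}=\Delta_{\rm orth}\,\tau$, where $\tau$ has mean $1$ and is independent of $\Delta_{\rm orth}$. Jensen's inequality gives $\E\,\tau^{-1/4}\ge1$, so eqn.~\eqref{eqn:minor} holds in this case too.

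Now condition on $\mb A$ and $\mb B$. The law of $\mb W$ is invariant under orthogonal multiplication on either side, so by the singular value decomposition we may take $\mb A$ and $\mb B$ diagonal. Put $a_U=\prod_{i\in U}A_{ii}^2$ and $b_V=\prod_{j\in V}B_{jj}^2$. These sum to $e_k(\mb A)$ and $e_k(\mb B)$ over sets of size $k$, and eqn.~\eqref{eqn:CB} gives
\begin{equation}
v_k(\mb A\mb W\mb B)=\binom Nk^{-1}\sum_{U,V}a_Ub_V\det(\mb W_{UV})^2=v_k(\mb A)\,w_k\,v_k(\mb B)\,Y ,
\end{equation}
where $Y$ is a convex combination of variables, each with the law of $\Delta$. (If $v_k(\mb A)v_k(\mb B)=0$, both sides vanish for any such $Y$.) Whatever the dependence among these variables, linearity and the convexity of $y^{-1/4}$ give
\begin{equation}
\E\,Y=1,\qquad \E\,Y^{-1/4}\le\E\,\Delta^{-1/4}\le C_0\sqrt N .
\end{equation}
By Markov's inequality, $\Prob(Y>N^3)\le N^{-3}$ and $\Prob(Y<N^{-14})\le C_0N^{-3}$. Sum over $k$.
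\end{proof}

\begin{result}[Volumes give the S-transform; cf.~\cite{afpu,jkm}]
\label{res:legendre}
Let $\mb X\to\mu$ be a deterministic sequence, possibly indexed by a subsequence of widths. Let $0<\theta<1$ and $k=\lfloor\theta N\rfloor$. If $\theta>p_\mu$, then $\frac1N\log v_k(\mb X)\to-\infty$. If $\theta<p_\mu$, then $\frac1N\log v_k(\mb X)$ has a finite limit $\Lambda_\mu(\theta)$, and
\begin{equation}
\Lambda_\mu'(\theta)=-\log S_\mu(-\theta).
\end{equation}
\end{result}

\begin{proof}
Write $e_j=e_j(\mb X)$. For $1\le k\le N$,
\begin{equation}
\label{eqn:sandwich}
e_k\le\inf_{t>0}\,t^{-k}\sum_{j=0}^Ne_jt^j\le(N+1)\,e_k .
\end{equation}
The first inequality is clear. If $e_k=0$, the polynomial has degree less than $k$, and the infimum is $0$. Otherwise we use Newton's inequalities $e_j^2\ge e_{j-1}e_{j+1}$, by which $e_j/e_{j-1}$ is nonincreasing for $1\le j\le\rank\mb X$. At $t=e_{k-1}/e_k$, the largest term of the sum is therefore $e_kt^k$. This proves eqn.~\eqref{eqn:sandwich}.

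Setting $t=e^y$, we see that $\frac1N\log e_k=\inf_yg_N(y)+o(1)$, where
\begin{equation}
g_N(y)=\int\log(1+e^y\lambda)\,d\rho_{XX^T}(\lambda)-\frac kNy
\;\longrightarrow\;
g(y)=\int\log(1+e^y\lambda)\,d\mu(\lambda)-\theta y .
\end{equation}
The $g_N$ are convex and $1$-Lipschitz, so the convergence is locally uniform. Also $g'(y)=-M_\mu(-e^{-y})-\theta$, which runs from $-\theta$ to $p_\mu-\theta$.

If $\theta>p_\mu$, then $\inf g=-\infty$, so $\inf g_N\to-\infty$. The first claim follows because $v_k\le e_k$.

If $\theta<p_\mu$, then $g''>0$, and $g$ has a unique minimizer $y_\theta$. It is smooth in $\theta$ and satisfies $M_\mu^{-1}(-\theta)=-e^{-y_\theta}$. By convexity, the minimum of $g_N$ is eventually attained in $[y_\theta-1,y_\theta+1]$, so $\inf g_N\to g(y_\theta)$. Stirling's formula for $\binom Nk$ now gives
\begin{equation}
\Lambda_\mu(\theta)=g(y_\theta)+\theta\log\theta+(1-\theta)\log(1-\theta).
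\end{equation}
Since $g'(y_\theta)=0$, differentiating in $\theta$ yields $\Lambda_\mu'(\theta)=-y_\theta-\log\frac{1-\theta}{\theta}$. By eqn.~\eqref{eqn:S}, this is $-\log S_\mu(-\theta)$.
\end{proof}

\begin{result}[S-transforms multiply]
\label{res:product}
Let $(\mb A,\mb B)$ be independent of $\mb W$ for each $N$. Suppose that $\mb A\to\alpha$ and $\mb B\to\beta$ almost surely, where $\alpha,\beta$ are deterministic and $p_\alpha,p_\beta\ge p>0$. Then almost surely $\mb A\mb W\mb B\to\mu$, where $\mu$ is deterministic, $p_\mu\ge p$, and $S_\mu=S_\alpha\,S_{WW^T}\,S_\beta$ on $(-p,0)$.
\end{result}

\begin{proof}
By the Borel--Cantelli lemma, almost every outcome has the following properties: $\mb A\to\alpha$, $\mb B\to\beta$, $\mb W$ is tame, and eqn.~\eqref{eqn:twosided} holds for all large $N$. Fix such an outcome. Then $\mb A\mb W\mb B$ is tame, so its spectral distributions are tight. Let $\mu$ be any subsequential limit.

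Take $0<\theta<p$ and $k=\lfloor\theta N\rfloor$. The formula for $w_k$ makes $\frac1N\log w_k$ a Riemann sum, so eqn.~\eqref{eqn:twosided} and Result~\ref{res:legendre} give
\begin{equation}
\frac1N\log v_k(\mb A\mb W\mb B)\;\longrightarrow\;\Lambda_\alpha(\theta)-\int_0^\theta\log S_{WW^T}(-s)\,ds+\Lambda_\beta(\theta).
\end{equation}
This limit is finite for every $\theta<p$. Applying Result~\ref{res:legendre} along the subsequence, we conclude that $p_\mu\ge p$ and that the limit equals $\Lambda_\mu(\theta)$. Differentiating in $\theta$ gives the stated formula for $S_\mu$. That formula determines $\mu$, so all subsequences and all such outcomes have the same limit.
\end{proof}

It remains to apply this to a network. The next two facts do so.

\begin{result}[Rank-one decoupling; cf.~\cite{ch,pasturO}]
\label{res:decouple}
Let $\mb u$ be a fixed unit vector. Using additional independent randomness, one can construct a matrix $\widetilde{\mb W}$ that has the law of $\mb W$, is independent of $\mb W\mb u$, and satisfies $\rank(\mb W-\widetilde{\mb W})\le1$.
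\end{result}

\begin{proof}
For Gaussian weights, $\mb W\mb u$ is independent of $\mb W(\mb I-\mb u\mb u^T)$. Take $\widetilde{\mb W}=\mb W(\mb I-\mb u\mb u^T)+\mb g\mb u^T$, where $\mb g$ is an independent copy of $\mb W\mb u$.

For orthogonal weights, let $\mb u'$ be an independent uniform unit vector. Let $\mb H$ be the Householder reflection exchanging $\mb u$ and $\mb u'$ (the identity if they coincide), and take $\widetilde{\mb W}=\mb W\mb H$. Given $\mb u'$, this matrix has the law of $\mb W$, so it is independent of $\mb u'$. Given $\widetilde{\mb W}$, the vector $\mb W\mb u=\widetilde{\mb W}\mb u'$ is therefore uniform on the sphere of radius $\sigma_w$. This conditional law does not depend on $\widetilde{\mb W}$.
\end{proof}

\begin{result}[Signal propagation; cf.~\cite{poole}]
\label{res:signal}
Almost surely, for each $l\le L$, the empirical distribution of the entries of $\mb h^l$ converges to $\mathcal N(0,q^l)$, weakly and in all moments. Under eqn.~\eqref{eqn:assume}, it follows that $\mb D^l\to\nu_l$ almost surely.
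\end{result}

\begin{proof}
Suppose that $\sigma_w|\mb x^{l-1}|/\sqrt N\to a\equiv(q^l-\sigma_b^2)^{1/2}$ almost surely, as is true for $l=1$. Since $\mb W^l$ is independent of $\mb x^{l-1}$, we can write $\mb W^l\mb x^{l-1}=a_N\mb g$, with $\mb g$ a standard Gaussian vector independent of $\mb b^l$. Here $a_N=\sigma_w|\mb x^{l-1}|/\sqrt N$ for Gaussian weights, and $a_N=\sigma_w|\mb x^{l-1}|/|\mb g|$ for orthogonal weights.

Apply the strong law of large numbers in its fourth-moment form, which holds for triangular arrays. Almost surely, the empirical moments of $\mb g$ and of $a\mb g+\mb b^l$ converge to those of $\mathcal N(0,1)$ and $\mathcal N(0,q^l)$. In particular $a_N\to a$. As $\mb h^l-(a\mb g+\mb b^l)=(a_N-a)\mb g$, H\"older's inequality shows that the empirical moments of $\mb h^l$ also converge to those of $\mathcal N(0,q^l)$. Weak convergence follows by the method of moments.

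By the continuous mapping theorem and uniform integrability, $\frac1N\sum_if(h^l_i)\to\E f(\sqrt{q^l}Z)$ for every Borel $f$ of polynomial growth that is almost surely continuous at $\sqrt{q^l}Z$. Taking $f=\phi^2$ completes the induction. Taking for $f$ the powers and the bounded continuous functions of $(\phi')^2$ gives $\mb D^l\to\nu_l$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:main}]
Put $\mb J^0=\mb I$ and $\mb J^l=\mb D^l\mb W^l\mb J^{l-1}$. Then $\mb J^0\to\mu_0=\delta_1$, whose S-transform is $1$. Suppose that $\mb J^{l-1}\to\mu_{l-1}$ almost surely, with $\mu_{l-1}$ deterministic and $p_{\mu_{l-1}}\ge p$.

Condition on the first $l-1$ layers, and apply Result~\ref{res:decouple} to $\mb W^l$ with $\mb u=\mb x^{l-1}/|\mb x^{l-1}|$ (any fixed unit vector if $\mb x^{l-1}=0$). The pair $(\mb D^l,\mb J^{l-1})$ is a function of the earlier layers, $\mb W^l\mb u$ and $\mb b^l$. Given all of these, $\widetilde{\mb W}$ has the law of $\mb W$, so it is independent of that pair. By Results~\ref{res:product} and~\ref{res:signal}, almost surely $\widetilde{\mb J}\equiv\mb D^l\widetilde{\mb W}\mb J^{l-1}\to\mu_l$, where $\mu_l$ is deterministic, $p_{\mu_l}\ge p$, and
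\begin{equation}
S_{\mu_l}=S_{\nu_l}\,S_{WW^T}\,S_{\mu_{l-1}}\qquad\text{on }(-p,0).
\end{equation}
The matrix $\mb J^l(\mb J^l)^T-\widetilde{\mb J}\widetilde{\mb J}^T$ has rank at most $2$. By eigenvalue interlacing, the two spectral distribution functions differ by at most $2/N$. Since $\mb J^l$ is a product of tame sequences, $\mb J^l\to\mu_l$ as well. Induction on $l$ gives eqn.~\eqref{eqn:main}. If $\phi'$ is bounded, then $\|\mb J\|$ is almost surely bounded in $N$, so $\mu$ has compact support.
\end{proof}

\begin{example}
\label{ex:edge}
Suppose that every $\nu_l$ equals $(1-p)\delta_0+p\,\delta_1$, with $0<p\le1$, and that $\phi'$ is bounded. Then $\lambda_{\max}=\inf_{m>0}R(m)$, with $R$ as in eqn.~\eqref{eqn:R}. This yields eqns.~\eqref{eqn:edgeG} and~\eqref{eqn:edgeO}, and the edge for linear networks.
\end{example}

\begin{proof}
For real $z>\lambda_{\max}$ we have $M_\mu(z)>0$, and $R(M_\mu(z))=z$ by eqn.~\eqref{eqn:poly}. Hence $\inf R\le\lambda_{\max}$. For $m>0$, logarithmic differentiation shows that $R'(m)$ has the sign of
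\begin{equation}
Lm^2+(L-1)m-p\quad(\gamma=1),\qquad\big(L(1-p)-1\big)m-p\quad(\gamma=0).
\end{equation}
So $R'<0$ on an interval $(0,m_*)$ with $m_*\le\infty$, and $R$ maps this interval onto $(\inf R,\infty)$. The inverse map is real analytic and agrees with $M_\mu$ for large $z$. The series $M_\mu(z)=\sum_km_kz^{-k}$ has nonnegative coefficients and $m_k^{1/k}\to\lambda_{\max}$, so it is singular at $\lambda_{\max}$ by Pringsheim's theorem. Hence $\lambda_{\max}\le\inf R$.

For $\gamma=1$ we have $m_*=p/L+O(L^{-2})$ and $R(m_*)=\chi^L(1+1/m_*)(1+m_*/p)^L$, which gives eqn.~\eqref{eqn:edgeG}. When $p=1$ the root is exactly $m_*=1/L$, which gives the linear case.

For $\gamma=0$ and $L(1-p)>1$ we have $m_*=p/(L(1-p)-1)$, so that
\begin{equation}
\frac{1+m_*}{m_*}=\frac{(L-1)(1-p)}{p},\qquad\frac{m_*+p}{1+m_*}=\frac{pL}{L-1}.
\end{equation}
This gives the first line of eqn.~\eqref{eqn:edgeO}. If $L(1-p)\le1$, then $R$ decreases to $\sigma_w^{2L}$, which gives the second.
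\end{proof}

\end{document}
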